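\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\eCov}{eCov}
\DeclareMathOperator{\eVar}{eVar}
\DeclareMathOperator{\eCor}{eCor}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}

\title{THE EARTH MOVER'S INEQUALITY\\ WITHOUT DISINTEGRATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2020 M\'ori and Sz\'ekely introduced a correlation coefficient for
random elements of metric spaces. Their main theorem says that the earth
mover's covariance exceeds neither of the two earth mover's variances. We
prove it in full generality by one chain of inequalities on a product
probability space. This removes the conditional construction from their
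proof. The gain is modest, because the two estimates in the chain are
theirs. We also show that their hypothesis on the diagonal is necessary in
unbounded spaces, and we verify their four axioms, continuity included,
without using any theorem of optimal transport.
\end{abstract}

\section{Introduction: What is there to prove?}

Let $(\M,\delta)$ be a metric space. A \emph{similarity} of ratio $c>0$ is
a map $f:\M\to\M$ that multiplies all distances by $c$. M\'ori and
Sz\'ekely \cite{MS} constructed a coefficient $\Delta(X,Y)\in[0,1]$,
defined for nondegenerate $\M$-valued random variables, with the following
properties. We keep their labels.
\begin{enumerate}
\item[(a)] $\Delta(X,Y)$ vanishes exactly when $X$ and $Y$ are independent.
\item[(b*)] Applying the same similarity to $X$ and $Y$ leaves
$\Delta(X,Y)$ unchanged.
\item[(c*)] $\Delta(X,f(X))=1$ for every similarity $f$.
\item[(d)] $\Delta(X_n,Y_n)\to\Delta(X,Y)$ whenever $(X_n,Y_n)\to(X,Y)$ in
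distribution and
$\sup_n\E\big(\delta^2(X_n,x_0)+\delta^2(Y_n,y_0)\big)<\infty$ for some
$x_0,y_0\in\M$.
\end{enumerate}
Their coefficient, the earth mover's correlation, is a transportation cost
divided by the smaller of two other transportation costs. The result they
single out as their main one, \cite[Theorem 3.1]{MS}, is the inequality
that keeps this ratio at most $1$.

Our aim is to prove that inequality with as little as possible. It is
Theorem~\ref{main} below, and its proof depends on no other result.
Section~\ref{need} examines whether more could be left out.
Section~\ref{axioms} derives the four properties, two of which, (a) and
(d), are stated in \cite{MS} without proof.

\section{How much do the known proofs use?}\label{known}

The proof in \cite{MS} is already short. It starts from a coupling that
competes for the variance of $Y$; such a coupling contains independent
copies $U,V$ of $Y$. It then supplies $U$ with a partner $\widetilde X$
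such that $(\widetilde X,U)$ is distributed as $(X,Y)$ and is independent
of $V$. Since $U$ is given in advance, this amounts to sampling from a
regular conditional distribution, or to gluing. We shall need no partner
for $U$: it is enough to put $(X,Y)$ next to the coupling, independently
of it.

Later papers bound the distance from independence by Gini's mean
difference, on Polish spaces. Wiesel \cite[Theorem 2.2]{W} does this for a
larger quantity, defined through a disintegration of the joint law. Nies,
Staudt and Munk \cite[Proposition 3.14 and Theorem 4.2]{NSM} treat general
costs, and for additive costs they find the cases of equality. For a
survey see \cite{CL}.

The idea of resampling one coordinate is present in both \cite{MS} and
\cite{NSM}, and the lower bound for the variance comes from \cite{MS}.
A reader who joins the upper bound of \cite{NSM} to that lower bound gets
an argument close to ours. Thus the proof below has one construction fewer
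than the original, but it falls short of being essentially simpler than
this combination of known arguments.

More machinery can be saved in (d). The standard route goes through the
triangle inequality for the Wasserstein distance, proved by gluing, and the
theorem that this distance metrizes weak convergence together with
convergence of first moments \cite[Theorem 6.9]{V}. For a continuity
theorem on Polish spaces see also \cite[Theorem 3.10]{NSM}. We replace
these tools by one explicit coupling.

\section{The inequality between covariance and variance}\label{ineq}

As in \cite{MS}, all laws are Radon and have finite first moments.
Countably many Radon laws are carried by one $\sigma$-compact, hence
separable, set. So there is no difficulty with Borel sets in products.

Let $d$ be any metric on $\M\times\M$ such that, for all $u,v,w\in\M$,
\begin{align}
d\big[(w,u),(w,v)\big]&=\delta(u,v),\label{D1}\\
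d\big[(u,w),(v,w)\big]&=\delta(u,v),\label{D2}\\
d\big[(w,w),(u,v)\big]&\ge\delta(u,v).\label{D3}
\end{align}
These are the hypotheses of \cite{MS}. The basic example is the Manhattan
metric $d[(x,y),(u,v)]=\delta(x,u)+\delta(y,v)$. By \eqref{D1} and
\eqref{D2} every $d$ is dominated by this one, so $d$ is continuous.

For laws $P,Q$ on $\M\times\M$ let $e(P,Q)$ be the infimum of the
\emph{cost} $\E d[Z,Z']$ over all couplings, that is, over all pairs
$(Z,Z')$ in which $Z$ has law $P$ and $Z'$ has law $Q$.

\begin{definition}[\cite{MS}]
If $P$ is the law of $(X,Y)$ and $Q$ is the product of its marginals, then
$\eCov(X,Y)=e(P,Q)$. Further, $\eVar(Y)=\eCov(Y,Y)$.
\end{definition}

A coupling for $\eVar(Y)$ therefore has the form $\big((W,W),(U,V)\big)$,
where $W,U,V$ are distributed as $Y$, and $U,V$ are independent.

\begin{theorem}[{\cite[Theorem 3.1]{MS}}]\label{main}
\[
\eCov(X,Y)\le\min\{\eVar(X),\eVar(Y)\}.
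\]
\end{theorem}

\begin{proof}
Take any coupling $\big((W,W),(U,V)\big)$ for $\eVar(Y)$, and take $(X,Y)$
independent of it. Then $\big((X,Y),(X,V)\big)$ is a coupling for
$\eCov(X,Y)$, and $(Y,V)$ is distributed as $(U,V)$. By \eqref{D1} and
\eqref{D3},
\begin{equation}\label{chain}
\eCov(X,Y)\le\E\delta(Y,V)=\E\delta(U,V)\le\E d\big[(W,W),(U,V)\big].
\end{equation}
The infimum of the last term is $\eVar(Y)$. For $\eVar(X)$ argue in the
same way with $\big((X,Y),(V,Y)\big)$ and \eqref{D2}.
\end{proof}

The middle of \eqref{chain} is \emph{Gini's mean difference} $G(Y)$, the
expected distance between two independent copies of $Y$.

\begin{theorem}[{\cite[Theorem 3.2]{MS}}]\label{gini}
$\eVar(Y)=G(Y)$.
\end{theorem}

\begin{proof}
Put $X=Y$ in \eqref{chain} and take the infimum on the right.
\end{proof}

\section{Can Gini's mean difference be avoided?}\label{need}

Theorem \ref{main} does not mention $G$. One might hope for a softer
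argument, to the effect that nothing depends on $Y$ more strongly than $Y$
itself, with no use of \eqref{D3}. The next result rules this out: in an
unbounded space the theorem implies the last estimate of \eqref{chain},
even in its pointwise form.

\begin{theorem}\label{converse}
Let $\M$ be unbounded, and let $d$ be a metric satisfying \eqref{D1} and
\eqref{D2}. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\eCov(X,Y)\le\eVar(Y)$ for all $X,Y$ with finitely many
values.
\item[\rm(ii)] $G(Y)\le\eVar(Y)$ for all $Y$ with finitely many values.
\item[\rm(iii)] Condition \eqref{D3} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $Y$ take values in a finite set $F$ of diameter
$D>0$. Choose $g:F\to\M$ so that distinct points have images at distance
at least $2D$, and put $X=g(Y)$. For $u,v,w\in F$ we have
\[
d\big[(g(w),w),(g(u),v)\big]\ge\delta(u,v).
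\]
Indeed, for $w=u$ this follows from \eqref{D1}. For $w\ne u$ the triangle
inequality bounds the left side from below by
$\delta(g(w),g(u))-\delta(w,v)\ge D$. Since $g$ is injective, every
coupling for $\eCov(X,Y)$ has the form $\big((g(W),W),(g(U),V)\big)$,
where $U,V$ are independent copies of $Y$. Hence
$G(Y)\le\eCov(X,Y)\le\eVar(Y)$.

(ii)$\Rightarrow$(iii). If two of $u,v,w$ coincide, then \eqref{D3} is
trivial or follows from \eqref{D1} or \eqref{D2}. Otherwise let $Y$ be
uniform on $\{u,v,w\}$. Shipping mass $1/9$ from $(a,a)$ to $(a,b)$, for
all $a,b$ in this set, is a coupling for $\eVar(Y)$ of cost $G(Y)$.
Exchange the destinations of the shipments $(u,u)\to(u,v)$ and
$(w,w)\to(w,u)$. The cost changes by
$\frac19\big(d[(w,w),(u,v)]-\delta(u,v)\big)$, and by (ii) this cannot be
negative.

(iii)$\Rightarrow$(i) follows from Theorem \ref{main}.
\end{proof}

\begin{example}
Let $\M=\mathbb R$, and let $d$ be the Euclidean metric of the plane. Then
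$d[(1,1),(0,2)]=\sqrt2<2$. Hence the inequality of Theorem~\ref{main}
fails for some $X$ and $Y$.
\end{example}

\section{The axioms for the earth mover's correlation}\label{axioms}

From now on $\M\times\M$ carries the Manhattan metric, as in the proof of
\cite[Theorem 3.8]{MS}.

\begin{definition}[\cite{MS}]
For nondegenerate $X$ and $Y$ put
\[
\eCor(X,Y)=\frac{\eCov(X,Y)}{\min\{\eVar(X),\eVar(Y)\}}.
\]
\end{definition}

The denominator is positive by Theorem \ref{gini}, and $0\le\eCor\le1$ by
Theorem~\ref{main}.

Only continuity needs preparation. The following lemma is a standard fact.
Our proof adapts the block approximation of Carlier, Duval, Peyr\'e and
Schmitzer \cite{CDPS} so that it changes the marginals. The cells are
chosen as in the usual proof of Skorokhod's representation theorem
\cite[Section 6]{B}.

\begin{lemma}\label{cont}
Let $(S,d)$ be a separable metric space, $z_0\in S$, and $r(z)=d(z,z_0)$.
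Let $P_n,Q_n,P,Q$ be laws on $S$ with finite first moments. Suppose that
$P_n\to P$ and $Q_n\to Q$ weakly, $\int r\dd P_n\to\int r\dd P$, and
$\int r\dd Q_n\to\int r\dd Q$. Then $e(P_n,Q_n)\to e(P,Q)$.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<1/3$ and $R>0$. Around each point of a countable dense
set take a ball with radius in $(\varepsilon/4,\varepsilon/2)$ and with
$P$-null boundary, and make these balls disjoint by successive
subtraction. From the resulting cells keep finitely many, $A_i$, of
positive $P$-measure and of total $P$-measure greater than
$1-\varepsilon$. Choose cells $B_j$ for $Q$ in the same way. Weak
convergence implies convergence on sets with null boundary
\cite[Theorem 2.1]{B}. So for all large $n$ the ratios $P_n(A_i)/P(A_i)$
and $Q_n(B_j)/Q(B_j)$ lie between $1-\varepsilon$ and
$(1-\varepsilon)^{-1}$, and both $\sum_iP_n(A_i)$ and $\sum_jQ_n(B_j)$
exceed $1-\varepsilon$.

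Fix such an $n$. Let $(\mu,\nu)$ and $(\mu',\nu')$ be the pairs $(P,Q)$
and $(P_n,Q_n)$, \emph{in either order}. Given the law $\pi$ of a coupling
of $\mu$ and $\nu$, put
\[
\sigma=(1-\varepsilon)\sum_{i,j}\pi(A_i\times B_j)\,
\frac{\mu'|_{A_i}}{\mu'(A_i)}\otimes\frac{\nu'|_{B_j}}{\nu'(B_j)}.
\]
Since $(1-\varepsilon)\mu(A_i)\le\mu'(A_i)$ and
$(1-\varepsilon)\nu(B_j)\le\nu'(B_j)$, the marginals of $\sigma$ are
$\mu'-\alpha$ and $\nu'-\beta$ for some nonnegative measures
$\alpha,\beta$. Their common mass $m$ satisfies
$\varepsilon\le m\le1-(1-\varepsilon)(1-2\varepsilon)\le3\varepsilon$.
Thus
\[
\sigma+m^{-1}\alpha\otimes\beta
\]
has marginals $\mu'$ and $\nu'$.

On each $A_i\times B_j$ the function $d$ varies by at most $2\varepsilon$,
so $\sigma$ costs at most $2\varepsilon$ more than $\pi$. Since
$d(z,z')\le r(z)+r(z')$ and $r\le R+(r-R)_+$, the second summand costs at
most $6\varepsilon R+\int(r-R)_+\dd(\mu'+\nu')$. Taking the infimum over
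$\pi$, in both orders, we get
\[
|e(P_n,Q_n)-e(P,Q)|\le2\varepsilon+6\varepsilon R
+\int(r-R)_+\dd(P+Q+P_n+Q_n).
\]
As $(r-R)_+=r-\min\{r,R\}$, the hypotheses imply that the integral tends
to $2\int(r-R)_+\dd(P+Q)$. Let $n\to\infty$, then $\varepsilon\to0$, and
finally $R\to\infty$.
\end{proof}

In the next proof the arguments for (b*) and (c*) follow \cite{MS}, and
the argument for (a) is the standard one.

\begin{theorem}[{\cite[Theorem 3.9]{MS}}]
In every metric space $\eCor$ satisfies {\rm(a)}, {\rm(b*)}, {\rm(c*)} and
{\rm(d)}. In {\rm(d)} the bound on second moments may be replaced by
\begin{equation}\label{mom}
\E\delta(X_n,x_0)\to\E\delta(X,x_0),\qquad
\E\delta(Y_n,y_0)\to\E\delta(Y,y_0).
\end{equation}
\end{theorem}

\begin{proof}
Let $P$ be the law of $(X,Y)$ and $Q$ the product of its marginals.

(a) If $P=Q$, the coupling $(Z,Z)$ costs nothing. If $e(P,Q)=0$, then
every bounded Lipschitz function has the same integral under $P$ and $Q$.
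Apply this to $(1-k\,d(\cdot,C))_+$ and let $k\to\infty$. We get
$P(C)=Q(C)$ for every closed $C$, hence $P=Q$.

(b*) Let $f$ be a similarity of ratio $c$, and let $K$ be a
$\sigma$-compact set carrying the laws of $X$ and $Y$. Then $f$ is a
homeomorphism of $K$ onto the $\sigma$-compact set $f(K)$. Applied in all
four coordinates, it maps the couplings for $\eCov(X,Y)$ onto those for
$\eCov(f(X),f(Y))$, and it multiplies costs by $c$. The variances are
multiplied by $c$ as well.

(c*) Let $Y=f(X)$, where $f$ has ratio $c$, so that $G(Y)=c\,G(X)$. In any
coupling $\big((W,f(W)),(U,V)\big)$ for $\eCov(X,Y)$ the variables $f(U)$
and $V$ are independent copies of $Y$, and
\begin{align*}
\delta(f(U),V)&\le c\,\delta(U,W)+\delta(f(W),V)\\
&\le\max\{1,c\}\,d\big[(W,f(W)),(U,V)\big].
\end{align*}
Therefore $\eCov(X,Y)\ge G(Y)/\max\{1,c\}=\min\{G(X),G(Y)\}$. Theorems
\ref{main} and \ref{gini} now give $\eCor(X,Y)=1$.

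(d) Bounded second moments give uniform integrability, hence \eqref{mom}.
Pass to a closed separable subspace of $\M$ carrying all the laws. Let
$P_n$ be the law of $(X_n,Y_n)$ and $Q_n$ the product of its marginals. On
separable spaces, products of weakly convergent laws converge weakly to
the product of the limits \cite[Theorem 2.8]{B}; thus $Q_n\to Q$. With
$z_0=(x_0,y_0)$ we have $r(x,y)=\delta(x,x_0)+\delta(y,y_0)$, so
\eqref{mom} gives both moment conditions of Lemma~\ref{cont}. Hence
$\eCov(X_n,Y_n)\to\eCov(X,Y)$. The same applies to $(X_n,X_n)$ and to
$(Y_n,Y_n)$. The denominators therefore converge to
$\min\{\eVar(X),\eVar(Y)\}>0$, and (d) follows.
\end{proof}

\section{Conclusion}

The inequality of M\'ori and Sz\'ekely and their formula for the variance
can both be read from the chain \eqref{chain}, which needs only a product
of two probability spaces. This is a streamlining of their argument rather
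than a new method. Theorem \ref{converse} shows that the estimate which
remains is, in unbounded spaces, equivalent to the inequality itself. The
axioms require one more coupling, that of Lemma~\ref{cont}, and basic
facts on weak convergence. Disintegration, gluing, duality and the
existence of optimal plans are used nowhere.

\end{document}
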